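# Training the stroke layer of a hierarchical Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many concepts must a hierarchical Hopfield model see before it can handle a new one? In the stroke–concept model of Heydenreich, Hirsch and Löwe, a concept is the union of $L$ out of $M$ sparse random strokes on $N$ features, and the strokes are given to the network. We let the network see only the unions. For polynomially overcomplete dictionaries and $1\ll L\le N^{1-\varepsilon}$, we prove that the number of examples needed to train a working first layer is of the exact order $M/L^{1+1/k}$. The explicit integer $k$ counts how often a stroke has to be seen. At this threshold almost all strokes have never been seen, and the second layer compensates for their absence. Since $k$ jumps, slightly larger concepts can require polynomially more examples. We treat first layers of threshold units, and then arbitrary observers.

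## 1. Introduction

In the associative memories of Hopfield [12] and Willshaw et al. [16], the synaptic weights are computed from the patterns that the network is shown; see [9] for rigorous results on sparse patterns. Models with hidden neurons [13] can in addition store parts that are shared between patterns.

Heydenreich, Hirsch and Löwe [11] made this precise in a model with two associative layers. The first layer detects *strokes*, which are sparse sets of features. The second stores *concepts*, which are sets of strokes. A concept is presented to the network as the union of its strokes. They show that retrieval of a concept tolerates errors in the first layer.

The strokes in [11] are built into the weights. A network that is only shown concepts has to find them for itself. This leads to our question: *How many concepts must be seen before a first layer can be trained that works for new concepts?* The error tolerance of the second layer suggests that this could happen long before the strokes are known.

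The closest earlier work is on dictionary learning, where the aim is to recover all building blocks. Spielman, Wang and Wright [15] point out that this takes at least of order $(M/L)\log M$ samples, by coupon collecting. Arora, Ge and Moitra [3] learn overcomplete linear dictionaries for $L$ below $\sqrt N$. Arora, Bhaskara, Ge and Ma [2] learn random sparse threshold networks with layers of equal width from $O((M/L)^2\log M)$ samples. Related Boolean reconstruction problems are solved in [4, 7, 8], and the emergence of hidden features in a Hopfield network is studied by methods of statistical physics in [14]. Hazan and Ma [10] ask for a useful representation instead of the dictionary, in a worst-case linear setting. We know of no earlier result that locates the threshold for generalisation in a Boolean dictionary model. It turns out to lie polynomially below $M/L$ when $L$ is a power of $N$.

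Three of our tools have precedents. Learning by intersecting inputs is used in adaptive resonance theory [6], and common neighbourhoods are used in [4]. Our lower bound for threshold layers is related to arguments about masked items in group testing [1]. Replacing hidden objects one at a time and bounding $\chi^2$-divergences follows a strategy used in [5] for random intersection graphs.

Our findings are as follows. For layers of threshold units we determine the critical number $M/L^{1+1/k}$ of training concepts, together with the limiting response probability in the critical window. Above the threshold, a polynomial-time rule gives a memory for any polynomial number of new concepts. Below it, every trained layer stays silent, whatever computation was used to train it. We then drop all restrictions on the architecture, and find the threshold at which a new concept can be told from an unstructured pattern.

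**Organisation.** Section 2 introduces the model. Section 3 states the results for threshold layers, and Section 4 proves them. Section 5 treats arbitrary observers.

## 2. A Stroke–Concept Memory with a Trained First Layer

### 2.1. Strokes and concepts

There are $N$ features, which we call pixels. We identify binary patterns with their supports and write $n:=\log N$. Fix $\gamma>1$ and $\kappa\in(0,1)$, and put
$$M:=\lceil N^\gamma\rceil,\qquad p:=n/N,\qquad \theta:=\kappa n .$$
As in [11], the strokes $\xi^1,\dots,\xi^M$ are independent, and each contains each pixel independently with probability $p$. The concepts $S_1,S_2,\dots$ are independent uniform $L$-subsets of $\{1,\dots,M\}$, independent of the strokes. Here $L$ may depend on $N$. The *image* of concept $\alpha$ is
$$\eta^{(\alpha)}:=\bigcup_{\mu\in S_\alpha}\xi^\mu .$$

The first $P$ concepts are the *training concepts*, where $P$ grows at most polynomially in $N$. We abbreviate
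$$d:=Lp,\qquad \rho:=L/M,\qquad D:=P\rho .$$
Thus $d$ is roughly the density of an image, and $D$ is the mean number of training concepts that use a given stroke. All limits are taken as $N\to\infty$, and "whp" means with probability tending to one.

### 2.2. Layer-wise training and retrieval

Let $F=F(N)\ge n$. A *trained layer of fan-in $F$* is a family $\mathcal W$ of pixel sets, called *units*, with two properties.

- It is a function of the training images, the model parameters and independent randomness.
- For some constant $B$, it has at most $N^B$ units, each of at most $BF$ pixels.

For $F=n$ the units are as sparse as strokes, as in [11]. A unit $W$ *fires* on a pattern $\eta$ if $|W\cap\eta|\ge\theta$. We write $x(\eta)$ for the set of units that fire.

After training, $Q\ge2$ new concepts $\beta=P+1,\dots,P+Q$ are stored, with $Q$ at most polynomial in $N$. The neuron of concept $\beta$ is connected to the units in $x(\eta^{(\beta)})$. The *target* is $S:=S_{P+1}$. Its cue $\tilde\eta$ keeps each pixel of $\eta^{(P+1)}$ independently with a fixed probability $\sigma\in(\kappa,1]$. The scores are
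$$H_\beta:=|x(\eta^{(\beta)})\cap x(\tilde\eta)|,$$
and the target is *retrieved* if its score is strictly the largest.

The layer *responds* if $x(\eta^{(P+1)})\ne\emptyset$. If it does not respond, all scores vanish and retrieval fails.

### 2.3. Heuristic picture

Suppose that a stroke is used by $j$ training concepts. The intersection of their images contains the stroke and about $Nd^j$ accidental pixels. If $Nd^j=O(F)$, this intersection can serve as a unit. If $Nd^j\gg F$, the stroke is lost among the accidental pixels. Hence there is a critical number $k$ of sightings.

The target contains about $LD^k/k!$ strokes that have been seen $k$ times. A bounded number of them singles it out among polynomially many competitors. We therefore expect a transition at $LD^k\asymp1$.

## 3. Results for threshold layers

### 3.1. Setup and notation

We assume that for some fixed $\varepsilon>0$ and a fixed integer $k\ge1$,
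$$Fd\le N^{-\varepsilon},\tag{3.1}$$
$$Nd^k=O(F)\qquad\text{and}\qquad Nd^{k-1}/F\to\infty .\tag{3.2}$$
Condition (3.1) makes the units selective, since an unrelated image gives a unit the mean input $O(Fd)$. For $F=n$ it only asks that $L\le N^{1-\varepsilon'}$ for some $\varepsilon'>0$. Condition (3.2) defines $k$. Under (3.1), every subsequence has a further subsequence on which (3.2) holds for some $k$.

Put
$$P_k:=\frac{M}{L^{1+1/k}},\qquad \pi(c):=1-\exp(-c^k/k!),\qquad \pi(\infty):=1 .$$
For a set $J$ of training concepts let
$$W_J:=\bigcap_{\alpha\in J}\eta^{(\alpha)} .$$
The *intersection layer* consists of all $W_J$ with $|J|=k$ and $|W_J|\le B_0F$, where $B_0$ is the constant of Lemma 4.2. It is a trained layer of fan-in $F$, and it can be computed in time $O(NP^k)$.

### 3.2. The training threshold

The following theorem is our main result.

**Theorem 3.1 (Training the first layer).** *Assume (3.1) and (3.2), and let $P/P_k\to c\in[0,\infty]$.*

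*(i) Every trained layer of fan-in $F$ responds with probability at most $\pi(c)+o(1)$.*

*(ii) The intersection layer responds with probability $\pi(c)+o(1)$.*

*(iii) If $c=\infty$ and $L\to\infty$, then with the intersection layer the target is retrieved whp.*

Bounded $L$ with $F=n$ is the case $k=1$ of parts (i) and (ii). For polynomial concept sizes we obtain explicit exponents.

**Corollary 3.2.** *Let $F=n$, $L=\lfloor N^\lambda\rfloor$ with $0<\lambda<1$, and $P=\lceil N^r\rceil$. Put*
$$k=\Big\lfloor\frac1{1-\lambda}\Big\rfloor+1,\qquad r_*=\gamma-\lambda\Big(1+\frac1k\Big).$$
*If $r>r_*$, the intersection layer retrieves the target whp. If $r<r_*$, then for every trained layer of fan-in $n$, retrieval fails whp.*

**Remark 3.3 (Larger concepts can be harder).** The exponent $r_*$ is a sawtooth function of $\lambda$. It decreases linearly, and jumps upwards at $\lambda=\frac12,\frac23,\frac34,\dots$. The jumps are abrupt. For $F=n$ and $L=\lfloor\sqrt{N/n}\rfloor$ we have $k=2$, and the threshold is $MN^{-3/4+o(1)}$. Multiplying $L$ by $\log\log N$ gives $k=3$ and the threshold $MN^{-2/3+o(1)}$. The number of examples needed grows by a factor $N^{1/12+o(1)}$.

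### 3.3. Recovery of the dictionary as a benchmark

The training concepts contain at most $PL$ strokes. Seeing a positive fraction of the dictionary therefore requires $P$ to be at least of order $M/L$, which exceeds $P_k$ by the factor $L^{1/k}$.

In the range $P_k\ll P\ll M/L$, all but a vanishing fraction of the strokes of the target have never occurred in training. By Theorem 3.1(iii), the target is nevertheless retrieved. In this sense the compensation effect of [11] survives when almost the entire first layer is missing.

## 4. Proofs for results in Section 3

We begin with estimates that are used throughout. We then analyse the intersection layer, and finally prove the bound for arbitrary layers.

### 4.1. Auxiliary estimates

Write
$$T_\mu:=\{\alpha\le P:\mu\in S_\alpha\},\qquad K_\mu:=|T_\mu|,\qquad G:=\{\mu:K_\mu\ge k\},\qquad C_J:=\bigcap_{\alpha\in J}S_\alpha .$$

The assumptions give $d\to0$ and $Nd^{k+1}=O(N^{-\varepsilon})$. Hence $L^{1+1/k}\le N$ for large $N$, and $P_k\to\infty$. If $k\ge2$, then $L\ge Nd/F\to\infty$. Note also that $LD^k=(P/P_k)^k$ and $Mp\ge N^{\gamma-1}$.

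Let $X$ be a sum of $m$ indicators, any $u$ of which all equal one with probability at most $q^u$, for every $u$. A union bound over sets of $\lceil t\rceil$ indicators gives
$$\mathbb P(X\ge t)\le (emq/t)^t\qquad(t>0).\tag{4.1}$$
This applies to binomial variables. It also applies to counts of strokes in concepts, because $\mathbb P(A\subseteq S_\alpha)\le\rho^{|A|}$ for every fixed set $A$.

**Lemma 4.1 (Regularity of the dictionary).** *There is a constant $b$ such that whp the dictionary has the following properties. Every stroke has at most $bn$ pixels. For every set of $w$ pixels and every $s\in\mathbb N$, an independent concept contains $s$ or more strokes meeting this set with probability at most $(3wd)^s$.*

*Proof.* By (4.1) and a union bound, whp every stroke has at most $bn$ pixels for large $b$, and every pixel lies in at most $3Mp$ strokes. Then at most $3wMp$ strokes meet the set. The probability in question is thus at most $(3wMp)^s\rho^s=(3wd)^s$. ∎

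**Lemma 4.2 (Size of intersections).** *There is a constant $B_0$ such that whp, for all sets $J$ of training concepts,*

*(a) $|W_J|\le B_0F$ if $|J|=k$;*

*(b) $|W_J|\le B_0$ if $|J|=2k$ and $C_J=\emptyset$.*

*Proof.* Let $|I|=j\ge2$. Then
$$M\rho^j=(d^j/p)(Mp)^{1-j}\le (d^j/p)N^{1-\gamma}.$$
By (4.1), $\mathbb P(|C_I|\ge d^j/p+s)\le(eN^{1-\gamma})^s$. For $|I|=1$ we have $p|C_I|=d$. So if the constant $s$ is large, whp
$$p|C_I|\le d^{|I|}+sp\qquad\text{whenever }1\le|I|\le2k .$$

Condition on concepts with this property. Then $|W_J|$ is binomial with parameters $N$ and some $\phi_J$. If a pixel lies in $W_J$, choose for each $\alpha\in J$ a stroke of $S_\alpha$ that contains it, and group the concepts by the stroke chosen. Since distinct strokes are independent,
$$\phi_J\le\sum_{\Pi}\ \prod_{I\in\Pi}p|C_I|,$$
where $\Pi$ runs over the partitions of $J$.

Expanding the products and using $p\le d$ gives $\phi_J=O(d^{|J|}+p)$. If $C_J=\emptyset$, only partitions with at least two blocks contribute, and $\phi_J=O(d^{|J|}+pd)$.

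Hence $N\phi_J=O(F)$ in case (a), and $N\phi_J=O(Fd)=O(N^{-\varepsilon})$ in case (b). For large $B_0$, (4.1) bounds the failure probability for a given $J$ by $e^{-B_0n}$ and by $O(N^{-\varepsilon B_0})$, respectively. A union bound finishes the proof. ∎

The next lemma is the source of the function $\pi$.

**Lemma 4.3.** *If $P/P_k\to c\in[0,\infty]$, then $\mathbb P(S\cap G\neq\emptyset)\to\pi(c)$.*

*Proof.* By monotonicity in $P$ we may assume $0<c<\infty$. For $k=1$,
$$\mathbb P(S\cap G=\emptyset)=\prod_{i=0}^{L-1}\Big(1-\frac L{M-i}\Big)^P=e^{-(1+o(1))PL^2/M}\to e^{-c}.$$

Let $k\ge2$. Then $D\to0$ and $P\to\infty$. Since $K_\mu\sim\mathrm{Bin}(P,\rho)$,
$$\mathbb E|G|\sim MD^k/k!\sim c^k/(k!\rho)\to\infty .$$
Let $\nu\ne\mu$. Given $T_\mu$, the variable $K_\nu$ is a sum of independent Bernoulli variables. Their parameter is $\frac{L-1}{M-1}$ for concepts in $T_\mu$ and $\frac L{M-1}$ for the others. So $\mathbb P(K_\nu\ge k\mid K_\mu)$ is non-increasing in $K_\mu$, and the events $\{\mu\in G\}$ are pairwise negatively correlated.

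Thus $\operatorname{Var}|G|\le\mathbb E|G|$, and $\rho|G|\to c^k/k!$ in probability. Consequently
$$\mathbb P(S\cap G=\emptyset\mid G)=\prod_{i=0}^{L-1}\Big(1-\frac{|G|}{M-i}\Big)\to e^{-c^k/k!}$$
in probability. ∎

### 4.2. Proofs for the intersection layer

*Proof of Theorem 3.1(ii).* The upper bound is part (i), which is proved in Section 4.3.

If $S\cap G\ne\emptyset$, choose $\mu\in S\cap G$ and a $k$-set $J\subseteq T_\mu$ by a rule that depends only on the concepts. Then $\xi^\mu\subseteq W_J\cap\eta^{(P+1)}$. Whp $|\xi^\mu|\ge\theta$, because $\kappa<1$, and $W_J$ is a unit by Lemma 4.2(a). So the layer responds. Now apply Lemma 4.3. ∎

*Proof of Theorem 3.1(iii).* We have $x(\tilde\eta)\subseteq x(\eta^{(P+1)})$, so $H_{P+1}=|x(\tilde\eta)|$. It suffices to find, for each competitor $\beta$, a unit that fires on $\tilde\eta$ but not on $\eta^{(\beta)}$.

Fix an integer $s$ with $QN^{-\varepsilon s}\to0$, and then an integer $m$ with $m\kappa>sb$. Fix $c'>0$, and take $m$ disjoint blocks of $P':=\lceil c'P_k\rceil$ training concepts.

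*Step 1: units that fire on the cue.* Apply Lemma 4.3 to each block. Except with probability $m(1-\pi(c'))+o(1)$, the $\ell$-th block contains a $k$-set $J_\ell$ for which there is a stroke $\mu_\ell\in S\cap C_{J_\ell}$, for all $\ell\le m$. We choose these objects using only $S_1,\dots,S_{P+1}$.

Then $|\xi^{\mu_\ell}\cap\tilde\eta|\sim\mathrm{Bin}(N,\sigma p)$, which is whp at least $\theta$. So whp all $W_{J_\ell}$ are units and fire on $\tilde\eta$.

*Step 2: these units are almost disjoint.* Suppose that $C_{J_\ell\cup J_{\ell'}}\neq\emptyset$ for some $\ell\ne\ell'$. Then there are $k$-sets $J,J'$ in different blocks for which one of the following holds:

- a stroke of $S$ lies in $C_{J\cup J'}$;
- there are three distinct strokes $\mu\in S\cap C_J$, $\mu'\in S\cap C_{J'}$ and $\nu\in C_{J\cup J'}$.

As $L(P'\rho)^k=O(1)$, the expected number of these configurations is at most
$$m^2(P')^{2k}\big(L\rho^{2k}+L^2M\rho^{4k}\big)=O\big(L^{-1}+M\rho^{2k}\big).$$
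This tends to zero, since $L\to\infty$ and $M\rho^{2k}\le d^{k+1}/p\to0$. By Lemma 4.2(b), whp $|W_{J_\ell}\cap W_{J_{\ell'}}|\le B_0$ for all $\ell\ne\ell'$.

*Step 3: no competitor activates all of them.* The set $W:=\bigcup_\ell W_{J_\ell}$ has at most $mB_0F$ pixels. The competitors are independent of $W$ and the dictionary. By Lemma 4.1, some competitor contains $s$ strokes meeting $W$ with probability at most $Q(3mB_0Fd)^s+o(1)=o(1)$.

Hence whp $|W\cap\eta^{(\beta)}|\le sbn$ for every competitor $\beta$. If all $m$ units fired on $\eta^{(\beta)}$, Step 2 would give
$$|W\cap\eta^{(\beta)}|\ge m\kappa n-m^2B_0>sbn$$
for large $N$, a contradiction.

Retrieval thus fails with probability at most $m(1-\pi(c'))+o(1)$. Let $c'\to\infty$. ∎

### 4.3. Proofs for arbitrary layers

In this subsection $c<\infty$, so that $D=O(L^{-1/k})$. Call a stroke $\mu$ *private* to $\alpha$ if $T_\mu=\{\alpha\}$. Private strokes will hide the strokes that have been seen fewer than $k$ times.

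For $k\ge2$, $1\le j\le k$ and a large constant $a$, put
$$L_j:=aL^{1-(j-1)/k}.$$
A training concept is *regular* if, for every $j\le k$, it contains at most $L_j$ strokes with $K_\mu\ge j$. Let $\mathcal R$ be the union of the training concepts that are not regular. For $k=1$ put $\mathcal R:=\emptyset$.

**Lemma 4.4.** *If $a$ is large enough, then $\mathbb P(S\cap\mathcal R\ne\emptyset)\to0$. For $k\ge2$ and large $N$, every regular concept has at least $3L/4$ private strokes.*

*Proof.* Let $k\ge2$ and condition on $S_\alpha$. By a union bound, $u$ given strokes are each used by at least $j-1$ other training concepts with probability at most $D^{(j-1)u}$.

Since $LD^{j-1}=O(L^{1-(j-1)/k})$, (4.1) shows for large $a$ that $\alpha$ fails to be regular with probability at most $ke^{-L^{1/k}}$. Therefore
$$\mathbb P(S\cap\mathcal R\neq\emptyset)\le\rho\,\mathbb E|\mathcal R|\le kLDe^{-L^{1/k}}\to0 .$$
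The second claim holds because $L_2=o(L)$. ∎

A union of at least $L/2$ strokes contains a given pixel with probability at least $1-e^{-d/2}\ge d/4$. Let $Z_1,\dots,Z_j$ be such unions and let $\xi$ be a stroke, all independent. Given the sets $\xi\cup Z_1,\dots,\xi\cup Z_j$, the events $\{i\in\xi\}$ are still independent, and
$$\mathbb P(i\in\xi\mid \xi\cup Z_1,\dots,\xi\cup Z_j)\le q_j:=p\,(4/d)^j .\tag{4.2}$$
Indeed, the left-hand side vanishes unless $i$ lies in all $j$ sets. In that case it equals $p/(p+(1-p)z)\le p/z$, where $z:=\prod_h\mathbb P(i\in Z_h)$.

**Proposition 4.5 (Rarely seen strokes are hidden).** *Fix $\delta>0$ and a trained layer $\mathcal W$ of fan-in $F$. Whp, $|W\cap\xi^\mu|<\delta n$ for all $W\in\mathcal W$ and all $\mu\notin G\cup\mathcal R$.*

*Proof.* Condition on $S_1,\dots,S_P$ and fix $\mu\notin G\cup\mathcal R$. For $\alpha\in T_\mu$, let $Z_\alpha$ be the union of the strokes other than $\mu$ that are private to $\alpha$. By Lemma 4.4 there are at least $L/2$ of them. The sets $Z_\alpha$ and $\xi^\mu$ are independent.

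Reveal the sets $\xi^\mu\cup Z_\alpha$ for $\alpha\in T_\mu$, all strokes that do not occur in these unions other than $\mu$, and the randomness used in training. This determines the training images, and hence $\mathcal W$.

By (4.2), the pixels belong to $\xi^\mu$ conditionally independently, each with probability at most $q_{k-1}$. This includes the case $T_\mu=\emptyset$. By (4.1), a given unit shares at least $\delta n$ pixels with $\xi^\mu$ with conditional probability at most
$$\Big(\frac{eBFq_{k-1}}{\delta n}\Big)^{\delta n}=\Big(\frac{e4^{k-1}B}{\delta}\cdot\frac{F}{Nd^{k-1}}\Big)^{\delta n}.$$
By (3.2), this is smaller than every power of $N$. A union bound over the at most $MN^B$ pairs $(\mu,W)$ completes the proof. ∎

*Proof of Theorem 3.1(i).* There is nothing to prove for $c=\infty$. Otherwise, fix an integer $s>B/\varepsilon$. The target is independent of the dictionary and the layer. By Lemma 4.1 and (3.1), whp every unit meets fewer than $s$ strokes of $S$.

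A unit that fires on $\eta^{(P+1)}$ then shares at least $\theta/s$ pixels with some stroke of $S$. By Proposition 4.5 with $\delta=\kappa/s$, whp such a stroke must lie in $G\cup\mathcal R$. Lemmas 4.3 and 4.4 give the claim. ∎

*Proof of Corollary 3.2.* We have $Nd^j/n\sim N^{1-j(1-\lambda)}n^{j-1}$. For $j\ge1$ this tends to infinity if $j(1-\lambda)\le1$, and to zero otherwise. So (3.2) holds with the stated $k$, and $P_k\sim N^{r_*}$. Now apply Theorem 3.1. ∎

## 5. Arbitrary Observers

Theorem 3.1 concerns a particular architecture. We now ask when the training images carry any information at all about a new concept.

### 5.1. Setup and main result

Let $\zeta$ be the union of $L$ *fresh* strokes, independent of everything else. Its pixels are i.i.d. with density $\bar d:=1-(1-p)^L$, and it has the same law as a single image. Let $\Delta$ be the total variation distance between the laws of
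$$(\eta^{(1)},\dots,\eta^{(P)},\eta^{(P+1)})\qquad\text{and}\qquad(\eta^{(1)},\dots,\eta^{(P)},\zeta).$$
If $\Delta\to0$, no procedure can tell a new concept from an unstructured pattern.

Assume that $L=N^{\lambda+o(1)}$, where $0<\lambda<1$ and $1/(1-\lambda)$ is not an integer. In this section we put
$$k:=\Big\lfloor\frac1{1-\lambda}\Big\rfloor,\qquad F:=Nd^k,\qquad P_\circ:=\frac{M^2}{NL^2}.$$
Since $k(1-\lambda)<1<(k+1)(1-\lambda)$, the fan-in $F$ grows polynomially, and (3.1) and (3.2) hold. The integer $k$ is one smaller than in Corollary 3.2: the image under test supplies the last sighting.

**Theorem 5.1 (Recognising a new concept).** *Let $P/P_k\to c\in[0,\infty]$.*

*(i) We have $\liminf\Delta\ge\pi(c)$. If $P/P_\circ\to0$, then $\Delta\to\pi(c)$.*

*(ii) If $P/P_\circ\to\infty$, then $\Delta\to1$.*

*In particular, $\Delta$ passes from $0$ to $1$ at*
$$P\asymp\min\Big\{\frac{M}{L^{1+1/k}},\ \frac{M^2}{NL^2}\Big\}.$$

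If $M\ge NL$, for instance if $\gamma\ge2$, then $P_k/P_\circ\to0$. In this case the intersection layer of fan-in $Nd^k$ is asymptotically optimal among all tests, including in the critical window. So the sawtooth is a property of the model, and is not caused by our choice of architecture. The second term in the minimum comes from the fact that some pixels lie in more strokes than others.

### 5.2. Two tests

*Proof of the lower bound in (i).* We test whether some unit of the intersection layer fires. By Theorem 3.1(ii), this happens on $\eta^{(P+1)}$ with probability $\pi(c)+o(1)$. By (4.1), it happens on $\zeta$ with probability at most $P^k(eB_0Fd/\theta)^\theta\to0$. ∎

*Proof of (ii).* Along any subsequence with $D>1$ we have $P/P_k\to\infty$, and the first test applies. So assume $D\le1$. Note that $LD=(P/P_\circ)M/N\to\infty$.

For the tested pattern $y$, viewed as a binary vector, put
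$$U_i:=\sum_{\alpha\le P}(\eta_i^{(\alpha)}-\bar d),\qquad X:=\sum_{i\le N}(y_i-\bar d)U_i .$$
Condition on $S_1,\dots,S_{P+1}$, so that the summands of $X$ are i.i.d. Let $v$ be the conditional variance of $U_1$. Changing $\xi_1^\mu$ changes $U_1$ by at most $K_\mu$. The Efron–Stein inequality therefore gives $v\le p\sum_\mu K_\mu^2$. As $\mathbb EK_\mu^2\le2D$, we have $\mathbb Ev\le2Pd$.

If $y=\zeta$, then $X$ has conditional mean zero and conditional variance at most $Ndv$.

Let $y=\eta^{(P+1)}$. With $h_\alpha:=|S_\alpha\cap S|$, for large $N$,
$$\operatorname{Cov}(y_1,\eta_1^{(\alpha)})=(1-p)^{2L}\big((1-p)^{-h_\alpha}-1\big)\ge ph_\alpha/2 .$$
So the conditional mean of $X$ is at least $\frac n2\sum_\alpha h_\alpha$. Unconditionally, the $h_\alpha$ are i.i.d. hypergeometric, with variance at most their mean. Hence $\sum_\alpha h_\alpha/(LD)\to1$ in probability.

Setting $\xi_1^\mu$ to one changes $U_1$ by at most $K_\mu$. Therefore, conditionally,
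$$\mathbb E[(y_1-\bar d)^2U_1^2]\le d^2v+p\sum_{\mu\in S}\mathbb E[U_1^2\mid\xi_1^\mu=1]\le3dv+2p\sum_{\mu\in S}K_\mu^2 .$$

In both cases, the expected conditional variance of $X$ is at most $6NPd^2+4nLD$. This is $o((nLD)^2)$, because $NPd^2/(nLD)^2=P_\circ/P$. By Chebyshev's inequality, the test $X>nLD/4$ is correct whp in both cases. ∎

### 5.3. Replacing one stroke at a time

For the upper bound, we replace the strokes of the target by fresh ones. A single replacement is hard to notice for two reasons. The stroke is hidden by private strokes, and it is one of many candidates. The next lemma combines the two effects.

**Lemma 5.2.** *Let $1\le j<k$ and $g\ge1$. Let $\xi_0,\dots,\xi_g$ be strokes. Let $Z_*$ and $Z_{\ell,h}$, for $1\le\ell\le g$ and $1\le h\le j$, each be a union of between $L/2$ and $L-1$ strokes. Assume that all these sets are independent. Put $V_\ell:=(\xi_\ell\cup Z_{\ell,h})_{h\le j}$, and let $\mathbb Q_\ell$ be the law of $(V_1,\dots,V_g,Z_*\cup\xi_\ell)$. Then*
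$$d_{\rm TV}\Big(\frac1g\sum_{\ell=1}^g\mathbb Q_\ell,\ \mathbb Q_0\Big)\le\sqrt{\chi_j/g},$$
*where $\chi_j=O(Np^2/d^{j+1})$, uniformly in $g$ and in the numbers of strokes.*

*Proof.* Write $V_*$ for the last coordinate. It has the same law under all the $\mathbb Q_\ell$. The density $\Lambda_\ell:=d\mathbb Q_\ell/d\mathbb Q_0$ depends only on $(V_\ell,V_*)$. Under $\mathbb Q_0$ and given $V_*$, the variables $\Lambda_1,\dots,\Lambda_g$ are independent with mean one. Hence the squared total variation distance is at most $g^{-2}\sum_\ell\operatorname{Var}_{\mathbb Q_0}\Lambda_\ell$.

Each $\Lambda_\ell$ factorises over the pixels. Fix a pixel $i$, and put
$$z_*:=\mathbb P(i\in Z_*),\qquad \bar y:=\mathbb P(i\in V_*)\in[d/4,d],\qquad q:=\mathbb P(i\in\xi_\ell\mid V_\ell).$$
Under $\mathbb Q_\ell$, the conditional probability of $i\in V_*$ given $V_\ell$ is $z_*+(1-z_*)q$. We have $\mathbb Eq=p$, and $q\le q_j$ by (4.2). The $\chi^2$-divergence for one pixel is therefore
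$$\frac{(1-z_*)^2\operatorname{Var}q}{\bar y(1-\bar y)}\le\frac{8pq_j}{d}.$$
Thus $\operatorname{Var}_{\mathbb Q_0}\Lambda_\ell\le\chi_j:=\exp(8Npq_j/d)-1$. The exponent is $O(Np^2/d^{j+1})=O(n^2/F)$, which tends to zero. This gives the stated order of $\chi_j$. ∎

*Proof of the upper bound in (i).* We may assume $c<\infty$, so Section 4.3 applies.

*Step 1: conditioning.* For $1\le j<k$ put
$$\Gamma_j:=\{\mu\notin\mathcal R:K_\mu=j\},\qquad t_j:=|S\cap\Gamma_j|,\qquad t:=\sum_jt_j .$$
Let $\mathcal E$ be the event that $S\cap(G\cup\mathcal R)=\emptyset$, that $t\le L/4$, and that $t_j\le|\Gamma_j|/2$ for all $j$. By Markov's inequality, the last two conditions fail with probability at most $4D+2k\rho=o(1)$. By Lemmas 4.3 and 4.4, $\mathbb P(\mathcal E^c)\to\pi(c)$.

Condition on $S_1,\dots,S_P$, on $\mathcal E$ and on the numbers $t_j$. The sets $S\cap\Gamma_j$ are then independent uniform $t_j$-subsets of the $\Gamma_j$. The other $L-t$ strokes of $S$ do not occur in training, so we may regard them as fresh.

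List the $t$ strokes as $\mu_1,\dots,\mu_t$, by increasing $j$ and in random order for equal $j$. Let $\mathbb P_r$ be the joint law of the training images and the union of $\xi^{\mu_1},\dots,\xi^{\mu_r}$ with $L-r$ fresh strokes. The two conditional laws that we have to compare are $\mathbb P_t$ and $\mathbb P_0$. For $k=1$ we have $t=0$, and the proof is complete.

*Step 2: one replacement.* To compare $\mathbb P_r$ with $\mathbb P_{r-1}$, condition also on $\mu_1,\dots,\mu_{r-1}$. Then $\mu_r$ is uniform on $\Gamma':=\Gamma_j\setminus\{\mu_1,\dots,\mu_{r-1}\}$ for the appropriate $j$, and $|\Gamma'|\ge|\Gamma_j|/2$.

Each stroke of $\Gamma'$ lies in $j$ regular concepts, and each of these contains at most $L_j$ strokes of $\Gamma'$. Greedy colouring therefore splits $\Gamma'$ into at most $jL_j$ classes, within each of which the sets $T_\mu$ are pairwise disjoint. Condition on the class $\mathcal C$ that contains $\mu_r$.

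For $\mu\in\mathcal C$ and $\alpha\in T_\mu$, let $Z_\alpha$ be the union of the strokes private to $\alpha$ other than $\mu,\mu_1,\dots,\mu_{r-1}$. There are at least $3L/4-r\ge L/2$ of them. None belongs to $\mathcal C$, since the sets $T_\mu$ are disjoint. Let $Z_*$ be the union of $L-r$ fresh strokes.

This is the situation of Lemma 5.2 with $g=|\mathcal C|$. Under both laws, the images are the same function of the sets in that lemma and of the remaining strokes, which are independent of those sets. Averaging over the class and using the Cauchy–Schwarz inequality gives
$$d_{\rm TV}(\mathbb P_r,\mathbb P_{r-1})\le\sum_{\mathcal C}\frac{|\mathcal C|}{|\Gamma'|}\sqrt{\frac{\chi_j}{|\mathcal C|}}\le\sqrt{\frac{2jL_j\chi_j}{|\Gamma_j|}} .$$

*Step 3: summation.* We sum over $r$ and remove the conditioning. We have $\mathbb E[t_j\mid S_1,\dots,S_P]=\rho|\Gamma_j|$ and $\mathbb E|\Gamma_j|\le MD^j$. By Jensen's inequality,
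$$\Delta\le\mathbb P(\mathcal E^c)+\sum_{j=1}^{k-1}\big(2j\rho^2L_j\chi_jMD^j\big)^{1/2}.$$
Inserting $L_j$ and $\chi_j$, and using $\rho ND=P/P_\circ$, we obtain
$$\rho^2L_j\chi_jMD^j=O\bigg(\frac P{P_\circ}\Big(\frac{DL^{-1/k}}{d}\Big)^{j-1}\bigg).$$
For $k\ge2$ we have $\lambda>1/2$, and so $1-\lambda<1/k<2\lambda/k$. Hence
$$DL^{-1/k}/d=O(L^{-2/k}/d)\to0 .$$
Since $P/P_\circ\to0$, it follows that $\Delta\le\pi(c)+o(1)$. ∎

**Remark 5.3 (Scope).** Our results assume clean training images, $\gamma>1$ and $L\le N^{1-\varepsilon}$. Theorem 5.1 also leaves out the values $\lambda=1-1/j$ and the shape of the transition at $P\asymp P_\circ$. The running time $O(NP^k)$ is polynomial, but its exponent grows as $\lambda\to1$. We do not know whether this is necessary.
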